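# Exact convergence region and optimal parameters of the DDSS iteration method for complex symmetric linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual-parameter double-step splitting (DDSS) method of Li, Cui, Huang and Xie solves $(W+\mathrm iT)x=b$, where $T$ is symmetric positive definite, and depends on parameters $\alpha>0$ and $\omega\ge0$. We give a necessary and sufficient convergence condition for every real symmetric $W$. When $W$ is positive semi-definite and not a multiple of $T$, we minimize the spectral radius over both parameters. The optimal pair is unique up to $\alpha\mapsto1/\alpha$. It has $\omega>0$ exactly when the product of the extreme eigenvalues of $T^{-1}W$ is less than $1$. In that case an explicit sign test locates it by bisection, and otherwise it has a closed form. We also find sharp asymptotics, as $M\to\infty$, for the best convergence factor on the spectral intervals $[0,M]$ and $[-a,M]$ with $a>0$ fixed.

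**Keywords:** DDSS iteration method; complex symmetric linear equations; convergence region; optimal parameters

**MSC 2020:** 65F10

## 1. Introduction

We study the linear equations

$$Ax=b,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\tag{1.1}$$

where $W$ is real symmetric and $T$ is real symmetric positive definite (SPD). The main case is that of a symmetric positive semi-definite (SPSD) matrix $W$. Such equations come from structural dynamics and from discretized time-dependent PDEs, among other sources [1], [4].

The HSS method [3] led to the MHSS [1], PMHSS [2] and CRI [8] methods, which reduce (1.1) to a sequence of systems with real SPD matrices. Another scheme of this kind is due to Zheng, Huang and Peng [9] and, under the name TSCSP, to Salkuyeh [6].

**The DSS iteration method** [6], [9]**:** Given $\alpha>0$ and $x^{(0)}$, solve for $k=0,1,\dots$

$$\begin{cases}(\alpha W+T)x^{(k+1/2)}=\mathrm i(W-\alpha T)x^{(k)}+(\alpha-\mathrm i)b,\\(\alpha T+W)x^{(k+1)}=\mathrm i(\alpha W-T)x^{(k+1/2)}+(1-\mathrm i\alpha)b.\end{cases}$$

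For SPD $W$, those papers prove convergence for all $\alpha$ and find the optimal $\alpha$. For singular $W$ the method fails. Salkuyeh and Siahkolaei [7] allowed different parameters in the two half-steps and minimized an upper bound for the spectral radius.

Li, Cui, Huang and Xie [5] introduced a second parameter $\omega$ in another way and obtained the DDSS method. For SPSD $W$, their Theorems 3.1–3.3 bound the spectral radius by a sum of two norms, give sufficient conditions for convergence, and minimize the bound in $\alpha$ for fixed $\omega$. We know of no sharper analysis of this method.

Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $T^{-1}W$, and put $\lambda_{\max}=\mu_{\max}+\omega$. The conditions of [5] imply

$$\lambda_{\max}\sqrt{1+\lambda_{\max}^2}<2(\lambda_{\max}+1/\lambda_{\max}),$$

and hence $\lambda_{\max}<2.2$. Neither test problem of [5] is covered by these theorems, and they give no rule for $\omega$. We prove the following.

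1. For every symmetric $W$, Theorem 3.1 describes all convergent pairs $(\alpha,\omega)$.
2. For SPSD $W$ that is not a multiple of $T$, Theorems 3.2 and 3.3 determine the pair minimizing the spectral radius itself. The optimal DDSS method is strictly faster than the optimal DSS method if and only if $\mu_{\min}\mu_{\max}<1$.
3. By Theorem 3.4, the best factor that can be guaranteed on $[0,M]$ is $1-2\sqrt{2/M}+O(1/M)$, and explicit parameters attain it up to $O(M^{-3/2})$. On $[-a,M]$ with fixed $a>0$, the best factor is $1-(C_a+o(1))/M$ with an explicit constant $C_a$.

The iteration matrices in [6], [7], [9] have real eigenvalues, while that of the DDSS method generally does not. We therefore describe each level set of the eigenvalue modulus by an ellipse. Its tangent lines become hyperbolas in the parameter plane, and comparing these hyperbolas yields the main result.

Section 2 recalls the method, Section 3 contains the analysis, Section 4 applies it to test problems, and Section 5 concludes. We write $\varrho(\cdot)$ for the spectral radius, $\mathrm{sp}(\cdot)$ for the spectrum, and $\|x\|_T=\|T^{1/2}x\|_2$.

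## 2. The DDSS iteration method

Put $H_\omega=W+\omega T$.

**The DDSS iteration method** [5]**:** Given $\alpha>0$, $\omega\ge0$ and $x^{(0)}$, solve for $k=0,1,\dots$

$$\begin{cases}(\alpha H_\omega+T)x^{(k+1/2)}=\mathrm i(H_\omega-\alpha T)x^{(k)}+(\alpha-\mathrm i)\big[\mathrm i\omega Wx^{(k)}+(1-\mathrm i\omega)b\big],\\(\alpha T+H_\omega)x^{(k+1)}=\mathrm i(\alpha H_\omega-T)x^{(k+1/2)}+(1-\mathrm i\alpha)\big[\mathrm i\omega Wx^{(k)}+(1-\mathrm i\omega)b\big].\end{cases}$$

For $\omega=0$ this is the DSS method. If both matrices on the left are nonsingular, the error is multiplied at each step by

$$G_{(\alpha,\omega)}=(\alpha T+H_\omega)^{-1}\big[(\alpha H_\omega-T)(\alpha H_\omega+T)^{-1}(\alpha T-H_\omega)+2\alpha\omega(T+\mathrm iH_\omega)(\alpha H_\omega+T)^{-1}W\big];\tag{2.1}$$

see [5, (2.4)].

## 3. Convergence property

As in [5], [9], let $f(x)=x+1/x$. We use $s=f(\alpha)\in[2,\infty)$ in place of $\alpha$. For real $\mu$ put

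$$\lambda=\mu+\omega,\quad c=\mu\omega,\quad P=1+\lambda^2,\quad U=P-c=1+\mu^2+\mu\omega+\omega^2>0,$$

$$g(\mu)=\frac{s\lambda-P+2c(1+\mathrm i\lambda)}{s\lambda+P}.\tag{3.1}$$

**Lemma 3.1.** *The method is well defined if and only if $s\lambda+P\neq0$ for all $\mu\in\mathrm{sp}(T^{-1}W)$. In that case*

$$\varrho(G_{(\alpha,\omega)})=\|G_{(\alpha,\omega)}\|_T=\max_{\mu\in\mathrm{sp}(T^{-1}W)}|g(\mu)|.$$

*Moreover,*

$$1-|g|^2=\frac{4\,[s\lambda U-c(c-1)P]}{(s\lambda+P)^2}.\tag{3.2}$$

*Proof.* We have $(\alpha+\lambda)(\alpha\lambda+1)=\alpha(s\lambda+P)$ and $(\alpha\lambda-1)(\alpha-\lambda)=\alpha(s\lambda-P)$. By (2.1), $T^{1/2}G_{(\alpha,\omega)}T^{-1/2}=g(T^{-1/2}WT^{-1/2})$, which is a normal matrix. Expanding (3.1) gives (3.2). □

For a compact set $S\subset\mathbb R$ define

$$\varrho_S(s,\omega)=\max_{\mu\in S}|g(\mu)|,\qquad R(\omega)=\inf_{s\ge2}\varrho_S(s,\omega),$$

with $\varrho_S=\infty$ if a denominator vanishes on $S$. The choice $S=\mathrm{sp}(T^{-1}W)$ gives the spectral radius. An interval $S$ gives the worst case over all problems with spectrum in $S$. We write $\mu_{\min}=\min S$ and $\mu_{\max}=\max S$. **In Lemmas 3.2–3.6 we assume $0\le\mu_{\min}<\mu_{\max}$.**

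For $\lambda>0$ put

$$u=\frac U\lambda=\mu+\frac{1+\omega^2}{\lambda},\quad q=\frac c\lambda=\omega-\frac{\omega^2}\lambda,\quad z=\frac{s+q}u,\quad \tau=\frac cu=\omega\Big(1-\frac{1+\omega^2}U\Big).$$

All four quantities are symmetric in $\mu$ and $\omega$. For $\mu\geq0$ and $\omega>0$ we have $0\le\tau<\omega$, and $q$ and $\tau$ increase strictly with $\mu$. By symmetry, $\tau$ increases strictly with $\omega$ when $\mu>0$. Since $u+q=f(\lambda)$,

$$g=\frac{z-1+2\mathrm i\tau}{z+1}=1-\frac{2(u-\mathrm ic)}{s+f(\lambda)},\qquad 1-|g|^2=\frac{4[u(s+q)-c^2]}{(s+f(\lambda))^2}.\tag{3.3}$$

For $0<r<1$ put $K=(1+r)/(1-r)$ and $\kappa=(K+1/K)/2$. Then $1-r^2=h(K)$, where $h(K)=4K/(1+K)^2$. By (3.3), $|g|\le r$ if and only if $(z,\tau)$ lies in the ellipse

$$(z-\kappa)^2+2(\kappa+1)\tau^2\le\kappa^2-1.\tag{3.4}$$

In particular, $|g|\le r$ implies

$$\frac1K\le z\le K,\qquad \tau^2\le\frac{\kappa-1}2=\frac{r^2}{1-r^2}.\tag{3.5}$$

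By (3.3), $|g|^2$ is a convex quadratic in $1/(s+f(\lambda))$, and $\partial_s|g|^2$ has the sign of $s-\hat s(\mu)$, where

$$\hat s(\mu)=2(u+c^2/u)-f(\lambda).$$

Call $\mu\in S$ *active* at $(s,\omega)$ if $|g(\mu)|=\varrho_S(s,\omega)$. An active point is *low*, *central* or *high* according as $s<\hat s(\mu)$, $s=\hat s(\mu)$ or $s>\hat s(\mu)$. If $r=\varrho_S(s,\omega)\in(0,1)$, these cases correspond to $z<\kappa$, $z=\kappa$ and $z>\kappa$. Indeed, on the boundary of (3.4),

$$\frac{s-\hat s}u=z-1-2\tau^2=\frac{(z-\kappa)(z+1)}{\kappa+1}.$$

**Lemma 3.2.** *Let $\mu_{\min}+\omega>0$. Then $\varrho_S(\cdot,\omega)$ has a unique minimizer $s(\omega)$ on $[2,\infty)$, and $R(\omega)<1$. We have $s=s(\omega)$ if and only if at least one of the following holds:*

(i) *there is a central point;*

(ii) *there are both a low point and a high point;*

(iii) *$s=2$ and there is a high point.*

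*The function $R$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$.*

*Proof.* For $s\ge\max_S\hat s$, every $|g(\mu)|$ increases strictly to $1$. Hence a minimizer exists, it is at most $\max\{2,\max_S\hat s\}$, and $R(\omega)<1$.

Under any of (i)–(iii), every other admissible value of $s$ increases $|g|$ at some active point. If none of them holds, then either all active points are low, or all are high and $s>2$. By compactness, a small change of $s$ then decreases $\varrho_S$. This proves the characterization and uniqueness.

The bound on $s(\omega)$ is locally uniform, so $R$ is continuous where $\mu_{\min}+\omega>0$. If $\mu_{\min}=0$, then $R(0)=1$. In that case (3.5), applied with $r=R(\omega)$ at $0$ and at $\mu_{\max}$, gives $K^2\ge f(\omega)/u(\mu_{\max},\omega)$. Thus $R(\omega)\to1$ as $\omega\to0$. Finally, $\operatorname{Im}g(\mu_{\max})>0$ when $\omega>0$. □

Now fix $(s,\omega)$ with $\omega>0$ and $r=\varrho_S(s,\omega)\in(0,1)$, and let $\mu$ be low or high. The tangent to (3.4) at its point $(z,\tau)$ is the line $\tilde z=d+\beta\tilde\tau$, where

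$$d=\frac{1-\kappa z}{\kappa-z},\qquad\beta=\frac{2(\kappa+1)\tau}{\kappa-z}.$$

For a low point, $\beta\ge0$ and the ellipse lies in $\tilde z\ge d+\beta\tilde\tau$. For a high point, $\beta\le0$ and the ellipse lies in $\tilde z\le d+\beta\tilde\tau$, so that $d\ge K>1$.

Keeping $d$ and $\beta$ fixed, define for $t>0$

$$L_\mu(t)=d\,u(\mu,t)-q(\mu,t)+\beta\mu t=(d+\beta\mu)t-\mu+\frac N{\mu+t},\qquad N=d(1+\mu^2)+\mu^2.$$

Then $L_\mu(\omega)=s$. Multiplying the tangent inequalities by $u(\mu,t)$ gives

$$\varrho_S(\tilde s,t)\le r\ \Longrightarrow\ \begin{cases}\tilde s\ge L_\mu(t)&\text{if $\mu$ is low},\\ \tilde s\le L_\mu(t)&\text{if $\mu$ is high}.\end{cases}\tag{3.6}$$

The graph of $L_\mu$ is tangent to the level curve of $|g(\mu)|$. Its slope at $\omega$ is therefore

$$\sigma(\mu):=L_\mu'(\omega)=d+\beta\mu-\frac N{\lambda^2}=-\frac{\partial_\omega|g(\mu)|^2}{\partial_s|g(\mu)|^2},\tag{3.7}$$

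and

$$s-\omega\sigma(\mu)=\frac{N(\mu+2\omega)}{\lambda^2}-\mu=\frac{d(1+\mu^2)(\mu+2\omega)-\mu\omega^2}{\lambda^2}.\tag{3.8}$$

Below, subscripts $1$ and $2$ denote values at $\mu_1$ and $\mu_2$.

**Lemma 3.3.** *Let $0<\omega<1$ and $0<\varrho_S(s,\omega)<1$.*

(a) *Only $\mu_{\min}$ and $\mu_{\max}$ can be low.*

(b) *If $\mu_1<\mu_2$, $\mu_1$ is low, $\mu_2$ is high and $\sigma_1=\sigma_2$, then $L_{\mu_1}''(\omega)>L_{\mu_2}''(\omega)$.*

(c) *If $\mu_1<\mu_2$, $\mu_1$ is high and $\mu_2$ is low, then $\sigma_2>\sigma_1$.*

(d) *If $s=2$ and $\mu$ is high, then $\sigma(\mu)<0$.*

*Proof.* (a) Let $\mu$ be low. Its tangent inequality, applied at any $\xi\in S$, gives

$$s\ge(d+\beta\omega)\xi-\omega+\frac{d(1+\omega^2)+\omega^2}{\xi+\omega},$$

with equality at $\xi=\mu$. If the last numerator is positive, the right side is strictly convex in $\xi$. Otherwise it is strictly increasing, because $d+\beta\omega\ge d+\beta\tau=z>0$. In either case its maximum on $S$ can be attained only at $\mu_{\min}$ or $\mu_{\max}$.

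(b) Put $p_j=N_j/\lambda_j^2$, so that $L_{\mu_j}''(\omega)=2p_j/\lambda_j$. By (3.8),

$$p_1(\mu_1+2\omega)=p_2(\mu_2+2\omega)-(\mu_2-\mu_1).$$

It follows that

$$(\mu_1+2\omega)(p_1\lambda_2-p_2\lambda_1)=(\mu_2-\mu_1)\big[p_2(\mu_1+\mu_2+3\omega)-\lambda_2\big].$$

The bracket is positive, because $N_2\ge1+2\mu_2^2$ and, for $\mu\ge0$,

$$(1+2\mu^2)(\mu+3\omega)-(\mu+\omega)^3=\mu+\mu^3+3\omega(\mu^2-\mu\omega)+3\omega-\omega^3\ge3\omega-\tfrac74\omega^3>0.$$

(c) Suppose that $\sigma_2\le\sigma_1$. Since $d_1>1$ and $\omega<1$, the quantity (3.8) is positive at $\mu_1$, and hence also at $\mu_2$. Thus $d_2>0$, which gives $z_2<1/\kappa<1$.

From $z_1u_1=s+q_1<s+q_2=z_2u_2$ and $z_1>z_2$ we get $u_2>u_1$ and $z_1-z_2<(u_2-u_1)/u_1$. Both points lie on the boundary of (3.4) and $\tau_2>\tau_1$, so $\kappa-z_2<(z_1-z_2)/2$. Since also $z_1\le K<2\kappa$,

$$\beta_2>\frac{2(z_1+1)\tau_2u_1}{u_2-u_1}.\tag{3.9}$$

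Let a prime denote $\partial_\omega$, and put $w=1-\mu^2/\lambda^2$. Then $0\le w\le2\omega/\lambda$, $q'=1-w$ and $u'=w-\lambda^{-2}$. Using $c=\tau u$ and $z=d+\beta\tau$, we find

$$\sigma+1=(z+1)w-\frac z{\lambda^2}+\beta u\tau',\qquad\tau'=\frac{\mu(1+\mu^2)(\mu+2\omega)}{U^2}.$$

As $\beta_1\le0$ and $z_1/\lambda_1^2>z_2/\lambda_2^2$, inequality (3.9) yields

$$\sigma_2-\sigma_1>\beta_2u_2\tau_2'-(z_1+1)w_1>\frac{2\omega(z_1+1)}{\lambda_1}\Big(\frac{\mu_2\tau_2'U_1}{u_2-u_1}-1\Big).\tag{3.10}$$

The identity $(1+\mu^2)(1+\omega^2)(1+\lambda^2)=U^2+c^2\lambda^2$ and the bound $U_1\ge1+\omega^2$ give

$$\mu_2\tau_2'U_1\ge\frac{\mu_2^2\lambda_2}{1+\lambda_2^2}.$$

On the other hand, put $Z=\mu_1\mu_2+(\mu_1+\mu_2)\omega$. Then $u_2-u_1=(\mu_2-\mu_1)(Z-1)/(\lambda_1\lambda_2)$, so $1<Z\le\lambda_2^2$. Also $(\mu_2-\mu_1)Z\le\mu_2^2\lambda_1$. Therefore

$$u_2-u_1\le\frac{\mu_2^2}{\lambda_2}\Big(1-\frac1{\lambda_2^2}\Big)\le\frac{\mu_2^2\lambda_2}{1+\lambda_2^2}.$$

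The right side of (3.10) is thus nonnegative, which contradicts $\sigma_2\le\sigma_1$.

(d) For $s=2$ we have $g=(X+\mathrm iY)/(1+\lambda)^2$ with

$$X=2c-(\lambda-1)^2=1-(1-\mu)^2-(1-\omega)^2,\qquad Y=2c\lambda.$$

Since $z>1$, we have $0<X\le1$ and $Y\ge\lambda X$. Using $(1+\lambda)(1/\omega+1/\lambda)>4$, we obtain

$$\begin{aligned}\tfrac12(1+\lambda)^5\partial_\omega|g|^2&=(1+\lambda)\Big[2X(1-\omega)+Y^2\Big(\frac1\omega+\frac1\lambda\Big)\Big]-2(X^2+Y^2)\\&>2X(1+\lambda)\big[1-\omega-X(1-\lambda)\big]\ge0.\end{aligned}$$

As $\partial_s|g|^2>0$ at a high point, (3.7) gives $\sigma(\mu)<0$. □

The next three lemmas compare parameter pairs that need not be close to each other.

**Lemma 3.4.** *Let $0<\mu_1<\mu_2$, $\mu_1\mu_2>1$ and $\omega>0$. If $|g(\mu_1)|,|g(\mu_2)|\le r<1$, then $f(\mu_2)/f(\mu_1)<K^2$.*

*Proof.* By (3.4), $|z-\kappa|\le\sqrt{\kappa^2-1}-\tau^2/r$. Hence

$$\frac{u_2}K+\frac{c_2^2}{ru_2}-q_2\le s\le Ku_1-q_1.$$

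Substituting $u=f(\mu)+\omega^2/\lambda-\omega/(\mu\lambda)$ and $q=\omega-\omega^2/\lambda$ gives

$$\Big[\frac{f(\mu_2)}K-Kf(\mu_1)\Big]+\omega\Big[\frac K{\mu_1\lambda_1}-\frac1{K\mu_2\lambda_2}\Big]+\omega^2\Big[\frac{\mu_2^2}{ru_2}+\frac{1+1/K}{\lambda_2}-\frac{K+1}{\lambda_1}\Big]\le0.$$

The second bracket is positive. If the first were nonnegative, we would have

$$r(K+1)=K-1\le\frac{K^2-1}2\le\frac{(\mu_2-\mu_1)(\mu_1\mu_2-1)}{2\mu_2(1+\mu_1^2)}<\frac{\mu_1\mu_2}2<\frac{\mu_2^2\lambda_1}{u_2}.$$

The last step uses $\mu_2>1$ and $\lambda_1\lambda_2/U_2\ge\mu_1\mu_2/(1+\mu_2^2)$. The third bracket would then be positive too, which is impossible. □

**Lemma 3.5.** *Let $M>0$.*

(a) *If $M\le2$, $s=2$, and $\omega\in(0,1)$ solves $f(\omega)=2(1+M)$, then $\varrho_{[0,M]}(s,\omega)\le M/(M+2)$.*

(b) *Put*

$$F=\sqrt{M^2+4},\qquad s_0=\sqrt{2F},\qquad\omega_0=\frac{F-M}2,\qquad K_0=\sqrt{F/2}.\tag{3.11}$$

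*Then $1-\varrho_{[0,M]}(s_0,\omega_0)^2\ge(1-\omega_0/2)\,h(K_0)$.*

*Proof.* (a) Put $\delta=1-\omega$. Then $\delta^2=2\omega M$ and $M/(M+2)=\delta^2/(1+\omega)^2$. For $\mu\in[0,M]$ we have $0\le2c\le\delta^2$. Hence $g(\mu)$ is a convex combination of

$$-\frac{(\lambda-1)^2}{(1+\lambda)^2}\quad\text{and}\quad\frac{\delta^2(2y-y^2+\mathrm i\lambda)}{(1+\lambda)^2},\qquad y=\mu/\delta.$$

The first number has modulus at most $\delta^2/(1+\omega)^2$, because $\omega\le\lambda\le\omega+M\le1/\omega$. For the second we must show that $|2y-y^2+\mathrm i\lambda|\le(1+\lambda)^2/(1+\omega)^2$. Note that $y\le(1/\omega-1)/2\le1+\sqrt2$, so that $\omega\le1/(1+2y)$.

If $y\le1$, then $\lambda\le1$ and $(2-y)^2(1+y)\le4$. Thus

$$|2y-y^2+\mathrm i\lambda|^2\le1+\frac{4y^2}{1+y}\le\Big(1+\frac{y^2}{1+y}\Big)^4\le\Big(1+\frac{y\delta}{1+\omega}\Big)^4=\Big(\frac{1+\lambda}{1+\omega}\Big)^4.$$

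If $y>1$, then $\lambda>1$, $\omega<1/3$ and $|2y-y^2|\le1$. The modulus is then at most $1+\lambda\le(1+\lambda)^2/2\le(1+\lambda)^2/(1+\omega)^2$.

(b) Since $\omega_0(\omega_0+M)=1$, on $[0,M]$ we have $0\le c\le1$ and $2\le f(\lambda)\le F$. Also $U\ge(1-\omega_0/2)P$. By (3.2), $1-|g|^2\ge(1-\omega_0/2)\,h(f(\lambda)/s_0)$, and $f(\lambda)/s_0\in[1/K_0,K_0]$. □

**Lemma 3.6.** *If $\mu_{\min}\mu_{\max}<1$, then every pair $(s,\omega)$ with $\omega\ge1$ satisfies $\varrho_S(s,\omega)>\inf_{0<t<1}R(t)$.*

*Proof.* Put $M=\mu_{\max}$ and $r=\varrho_S(s,\omega)$. We may assume $r<1$. Both pairs in Lemma 3.5 have their second parameter in $(0,1)$, so it suffices to show that one of them is strictly better. We have

$$\tau(M,\omega)\ge\tau_0:=\frac{M(1+M)}{2+M+M^2},$$

and hence $1-r^2\le1/(1+\tau_0^2)$ by (3.5).

If $M\le2$, then

$$4(1+M)^3-(2+M+M^2)^2=8M+7M^2+2M^3-M^4>0.$$

This says that $\tau_0^2>M^2/(4M+4)$, so $r>M/(M+2)$ and Lemma 3.5(a) applies.

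If $M>2$, then $1-\omega_0/2>0.79$. By Lemma 3.5(b) it suffices to prove $1-r^2<0.79\,h(K_0)$.

For $2<M\le12$ we have $\tau_0\ge3/4$ and $K_0<5/2$. Hence $1-r^2\le0.64<0.79\cdot\frac{40}{49}<0.79\,h(K_0)$.

For $M>12$, the inequality $|g(M)|<1$ and (3.3) give $s+q>c\tau$ at $\mu=M$. Thus $s>\omega(M\tau_0-1)\ge\omega(M-2)$. At $\mu_{\min}<1/12$ we have $u\le\frac{25}{12}\omega$. By (3.5),

$$K>\tfrac{12}{25}(M-2)>\tfrac25M>1.9K_0,$$

where we used $K_0<\frac5{24}M$. Since $K_0>2$,

$$0.79\,(K+2+1/K)>1.5K_0+1.58>K_0+2+1/K_0.$$

This is the required inequality $h(K)<0.79\,h(K_0)$. □

We now state the results. For $\lambda>0$ put

$$\varphi(\mu,\omega)=\frac{c(c-1)P}{\lambda U}=\frac{\mu\omega(\mu\omega-1)\,[1+(\mu+\omega)^2]}{(\mu+\omega)(1+\mu^2+\mu\omega+\omega^2)}.$$

**Theorem 3.1.** *Let $W$ be real symmetric, $T$ be SPD, $\alpha>0$, $\omega\ge0$ and $S=\mathrm{sp}(T^{-1}W)$. The DDSS method is well defined and converges from every initial vector if and only if $\mu_{\min}+\omega>0$ and*

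$$\alpha+\frac1\alpha>\varphi(\mu,\omega)\tag{3.12}$$

*for $\mu=\mu_{\max}$ and for every negative $\mu\in S$. In particular:*

(a) *A convergent $\alpha$ exists if and only if $H_\omega$ is SPD.*

(b) *If $W$ is SPSD, $\omega>0$ and $\omega\mu_{\max}\le1$, the method converges for every $\alpha>0$.*

*Proof.* If $\lambda\le0$, then $c\le0$, and the numerator of (3.2) is nonpositive. If $\lambda>0$, then by (3.2) the inequality $|g|<1$ is equivalent to (3.12).

It remains to discard the nonnegative eigenvalues other than $\mu_{\max}$. For $0\le c\le1$ we have $\varphi\le0$. For $c>1$ we have $\lambda>2$, and

$$\partial_\mu\log\varphi=\frac1\mu+\frac\omega{c-1}+\frac{2\lambda}P-\frac1\lambda-\frac{2\mu+\omega}U>\Big(\frac2\mu-\frac{2\mu+\omega}U\Big)+\frac{\lambda^2-1}{\lambda P}>0.$$

This proves the criterion, and (a) and (b) follow. □

**Theorem 3.2.** *Let $S$ be compact with $0\le\mu_{\min}<\mu_{\max}$. Then $R$ has a unique minimizer $\omega^*$ on $[0,1]$. It decreases strictly on $[0,\omega^*]$ and increases strictly on $[\omega^*,1]$. The condition*

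(T) *at $(s(\omega),\omega)$, the point $\mu_{\min}$ is low and $\sigma(\mu_{\min})\le\sigma(\mu)$ for some high point $\mu$*

*holds for $0<\omega<\omega^*$ and fails for $\omega^*<\omega<1$.*

*Proof.* Fix $\omega\in(0,1)$ and put $r=R(\omega)\in(0,1)$.

Suppose that (T) holds. The function $L_{\mu_{\min}}-L_\mu$ vanishes at $\omega$. Either its first derivative there is negative, or that derivative is zero and the second is positive by Lemma 3.3(b). In both cases the function is positive just to the left of $\omega$. By (3.6),

$$R(t)>R(\omega)\quad\text{for all $t<\omega$ close to $\omega$}.\tag{3.13}$$

Suppose that (T) fails. We claim that

$$R(t)>R(\omega)\quad\text{for all $t>\omega$ close to $\omega$},\tag{3.14}$$

and check the three cases of Lemma 3.2.

(i) A central point $\mu$ has $\tau^2=(\kappa-1)/2>0$. Hence $\mu>0$, and $\tau(\mu,t)$ violates (3.5) for $t>\omega$.

(ii) Let $\xi$ be low and $\mu$ be high. By Lemma 3.3(a), $\xi$ is $\mu_{\min}$ or $\mu_{\max}$. We get $\sigma(\xi)>\sigma(\mu)$ from the failure of (T) in the first case and from Lemma 3.3(c) in the second. Thus $L_\xi>L_\mu$ just to the right of $\omega$, and (3.6) applies.

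(iii) If $s(\omega)=2$ and $\mu$ is high, Lemma 3.3(d) gives $L_\mu<2$ just to the right of $\omega$. Since $\tilde s\ge2$ in (3.6), the claim follows.

So the continuous function $R$ has no local maximum in $(0,1)$, strict or not. Consequently $R(t)<\max\{R(t_1),R(t_2)\}$ whenever $0\le t_1<t<t_2\le1$. This gives the unique minimizer and the strict monotonicity. Finally, (3.14) is impossible for $\omega<\omega^*$, and (3.13) is impossible for $\omega>\omega^*$. □

**Theorem 3.3.** *Let $S$ be compact with $0\le\mu_{\min}<\mu_{\max}$; for example, let $S=\mathrm{sp}(T^{-1}W)$ with $W$ SPSD and not a multiple of $T$. Then $\varrho_S$ has exactly one minimizer on $[2,\infty)\times[0,\infty)$, namely $(s^*,\omega^*)$ with $s^*=s(\omega^*)$. The optimal values of $\alpha$ are $\frac12\big(s^*\pm\sqrt{(s^*)^2-4}\big)$.*

(a) *If $\mu_{\min}\mu_{\max}\ge1$, then $\omega^*=0$. With $f_{\min}=\min_Sf$ and $f_{\max}=\max_Sf$,*

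$$s^*=\sqrt{f_{\min}f_{\max}},\qquad\varrho_S(s^*,0)=\frac{\sqrt{f_{\max}}-\sqrt{f_{\min}}}{\sqrt{f_{\max}}+\sqrt{f_{\min}}}.\tag{3.15}$$

(b) *If $\mu_{\min}\mu_{\max}<1$, then $0<\omega^*<1$ and*

$$\omega^*=\sup\{\omega\in(0,1):\text{(T) holds}\}.$$

*The optimal factor is strictly smaller than that of the DSS method for every $\alpha$.*

*Proof.* For $\omega=0$ and $\mu>0$ we have $g=(s-f(\mu))/(s+f(\mu))$. So if $\mu_{\min}>0$, the best pair with $\omega=0$ is given by (3.15). This is the known optimum of the DSS method [6], [9].

(a) Here $f_{\max}=f(\mu_{\max})$. If $f_{\min}=f_{\max}$, then $R(0)=0<R(\omega)$ for all $\omega>0$. Otherwise $f_{\min}=f(\mu_1)$ with $\mu_1<\mu_{\max}$ and $\mu_1\mu_{\max}>1$. Lemma 3.4 then gives $R(\omega)>R(0)$ for all $\omega>0$.

(b) By Lemmas 3.2 and 3.6 and Theorem 3.2, it remains only to prove that $\omega^*>0$. This is clear if $\mu_{\min}=0$, since then $R(0)=1$.

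Let $\mu_{\min}>0$. Then $f$ attains its maximum on $S$ only at $\mu_{\min}$, so $s(0)>2$. The active points at $(s(0),0)$ are $\mu_{\min}$, where $g<0$, and the one or two minimizers of $f$ on $S$, where $g>0$. At $\omega=0$,

$$\partial_s\operatorname{Re}g=\frac{2f(\mu)}{(s+f(\mu))^2}>0,\qquad\partial_\omega\operatorname{Re}g=\theta(\mu)\,\partial_s\operatorname{Re}g,\qquad\theta(\mu)=1+\frac s{\mu(1+\mu^2)}.$$

Since $\theta$ decreases strictly, we can choose $\gamma<\theta(\mu_{\min})$ larger than the values of $\theta$ at the minimizers of $f$. Along the path $(s(0)-\gamma t,\,t)$, the derivative of $|g|^2$ at $t=0$ is negative at every active point. By compactness, $R(t)<R(0)$ for small $t>0$. □

In case (b) the optimum can be computed by two nested bisections on scalar quantities. For fixed $\omega$, a low point shows that $s\le s(\omega)$, and a high point shows that $s\ge s(\omega)$. The test (T), with the slopes (3.7), then halves the interval containing $\omega^*$.

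**Theorem 3.4.** *Write $\varrho_S^*=\inf_{s\ge2,\,\omega\ge0}\varrho_S(s,\omega)$.*

(a) *Let $M>1$ and let $S$ be compact with $\{1,M\}\subset S\subset[0,M]$. With the notation (3.11),*

$$\frac{\sqrt{f(M)}-\sqrt2}{\sqrt{f(M)}+\sqrt2}\le\varrho_S^*\le\varrho_S(s_0,\omega_0)\le\sqrt{1-(1-\omega_0/2)h(K_0)}.$$

*As $M\to\infty$, the outer terms differ by $O(M^{-3/2})$, and $\varrho_S^*=1-2\sqrt{2/M}+O(1/M)$.*

(b) *For fixed $a>0$,*

$$\lim_{M\to\infty}M\big(1-\varrho^*_{[-a,M]}\big)=C_a:=\frac{2\,(2\sqrt{1+a^2}-a)}{a^2}.$$

*Proof.* (a) The lower bound is Theorem 3.3(a) for the set $\{1,M\}$. The upper bound is Lemma 3.5(b), and its square equals

$$\Big(\frac{K_0-1}{K_0+1}\Big)^2+\frac{\omega_0}2h(K_0).$$

The asymptotic statements follow from $\omega_0<1/M$, $h(K_0)=O(M^{-1/2})$ and $K_0^2=f(M)/2+O(1/M)$.

(b) For $\omega>0$ and $\lambda>0$ we have $u\ge u_0(\omega):=2\sqrt{1+\omega^2}-\omega$, with equality at $\mu_0=\sqrt{1+\omega^2}-\omega\in(0,1)$.

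Let $M>\max\{1,1/a\}$, and suppose that $r=\varrho_{[-a,M]}(s,\omega)<1$. By (3.2), $\omega>a$ and

$$s>\varphi(M,\omega)\ge\frac{\omega M(\omega M-1)}{M+\omega}.$$

By (3.3),

$$1-r\le1-\operatorname{Re}g(\mu_0)<\frac{2u_0(\omega)}s<\frac{2u_0(\omega)}\omega\cdot\frac{1/\omega+1/M}{M-1/\omega}.$$

The last expression decreases in $\omega$, and at $\omega=a$ it equals $(C_a+o(1))/M$. Hence the upper limit is at most $C_a$.

Conversely, fix $\omega>a$, $\varepsilon>0$ and $B>0$, and take $s=(1+\varepsilon)\omega^2M$. On $[-a,B]$, formula (3.3) gives, uniformly in $\mu$,

$$1-|g|^2=\frac{4u}s\big(1+O(1/M)\big)\ge\frac{4u_0(\omega)}s\big(1+O(1/M)\big).$$

On $[B,M]$ we have $u\ge\mu$ and $q\ge0$, so

$$u(s+q)-c^2\ge\mu(s-\omega^2\mu)\ge B\varepsilon\omega^2M.$$

There we also have $s+f(\lambda)\le CM$ for $M\ge1$, with $C$ independent of $B$. For a sufficiently large fixed $B$, the same lower bound on $1-|g|^2$ therefore holds on $[B,M]$. Since $1-r\ge(1-r^2)/2$, the lower limit is at least $2u_0(\omega)/((1+\varepsilon)\omega^2)$. Now let $\varepsilon\to0$ and $\omega\to a$. □

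## 4. Test problems

The numbers below are evaluations of the formulas in Section 3, not results of computer runs. The first two problems are those of [5]. Let $m\ge3$, $B_m=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{m\times m}$ and $V=I\otimes B_m+B_m\otimes I$.

**Example 4.1** ([1], [5]). With $E=e_1e_m^\top+e_me_1^\top$, let

$$T=V,\qquad W=10V-10I\otimes E-E\otimes I.$$

The matrices $B_m\pm E$ are SPSD, so $\mathrm{sp}(T^{-1}W)\subset[0,20]$. The vector $e_2\otimes e_2$ has eigenvalue $10$, so the convergence conditions of [5] fail for every $\omega$.

The function $\varphi$ is symmetric and increases in each variable where $c>1$, and $\varphi(20,0.3)<2$. By Theorem 3.1, the method converges for all $m$, all $\alpha>0$ and all $0<\omega\le0.3$.

Formula (3.11) with $M=20$ gives $\alpha\approx6.18$ and $\omega\approx0.0499$, and this pair has spectral radius below $0.538$ for every $m$. Thirty steps therefore reduce the $T$-norm of any error by a factor of $10^8$. By Theorem 3.4(a), no pair guarantees a factor below $0.519$ on all of $[0,20]$.

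**Example 4.2** ([5]). Let $W=V-50I$ and $T=V+400I$. Since $\mathrm{sp}(V)\subset(0,8)$, the spectrum of $T^{-1}W$ lies in $(-0.125,-0.102)$. Thus $W$ is negative definite and falls outside the hypotheses of [5].

By Theorem 3.1, no $\alpha$ gives convergence when $\omega\le0.1$. This explains the failure of the DSS method reported in [5]. For the value $\omega=0.69$ used there, $\varphi\le|c|(1+|c|)/\lambda<0.18$ on the spectrum, so every $\alpha>0$ gives convergence.

**Example 4.3.** For $S=[10^{-4},1]$, the optimal DSS factor (3.15) exceeds $0.97$. By Lemma 3.5(a), the DDSS method with $\alpha=1$ and $\omega=2-\sqrt3$ has factor at most $1/3$.

## 5. Conclusions

We have determined the convergence region of the DDSS method for SPD $T$ and every real symmetric $W$. For SPSD $W$ that is not a multiple of $T$, we have also determined the pair of parameters that minimizes the spectral radius. The second parameter improves on the optimal DSS method precisely when $\mu_{\min}\mu_{\max}<1$. In that case the optimum is characterized by a sign test rather than by a closed formula. For indefinite $W$ we have found the asymptotically best factor on the intervals $[-a,M]$, but we make no claim about uniqueness of optimal parameters.

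Theorem 3.4 also marks the limit of the method. On $[0,M]$ its best factor tends to $1$ as $M\to\infty$, so no choice of parameters gives it the spectrum-independent bounds known for the PMHSS and CRI methods [2], [8].
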